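\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{On the Age of Information of Preemptive Packet Management with Correlated Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source generates $N$-bit status updates at Poisson times. It sends them over a Gaussian channel of capacity $C$, without feedback and under a short-term power constraint. When every update preempts the previous one, the known schemes have an average age of information (AoI) that is exponential in the load. We ask whether this is inherent in preemption when consecutive updates differ by independent bit flips of probability $p\in[1/N,1/100]$. Fix the mean number $\nu$ of flips per channel use and let $N$ be large. For $\nu\le C/6$, we construct a scheme with average AoI $O(N)$, the best order for any causal scheme, although the entropy rate of the updates may exceed $C$ by an unbounded factor. If the generation rate is at most $\log^{-9}N$ per channel use, the scheme computes no symbol from a preempted update. Otherwise it retains $O(\log^8N)$ bits. For $\nu>C$ and sufficiently small $p$, every source that retains $o(N)$ bits besides the latest update has average AoI at least $Ne^{c/p}$, with $c>0$. A bound of the same form holds for every $\nu>0$ if updates must be decoded before they are preempted.
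\end{abstract}

\section{Introduction}
A controller in an automated plant needs a recent and consistent picture of the machines it supervises. The age of information (AoI), which is the time since the freshest delivered update was generated, measures how well a link provides this picture \cite{Kaul}. When updates appear faster than the link can carry them, the source has to decide which ones to abandon.

Such packet management rules were analyzed for queues in \cite{Costa}, with transmission errors in \cite{Chen}, and with hybrid ARQ in \cite{Najm}. Wang, Gu, Chen, Li and Vucetic \cite{Wang} combined them with finite blocklength coding on a Gaussian link without feedback. Their non-preemption (NP) scheme finishes the update in service. Their preemption (PR) and retransmission (RT) schemes keep only the latest update. With generation rate $\lambda$, blocklength $m$ and block error rate $\varepsilon$, they obtained
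\begin{equation}\label{old}
\Delta_{PR}=\frac{e^{\lambda m}}{\lambda(1-\varepsilon)},\qquad
\Delta_{RT}=\frac{e^{\lambda m}-\varepsilon}{\lambda(1-\varepsilon)}.
\end{equation}
Both are exponential in the load $\lambda m$, since a codeword is useful only if no update interrupts it. Recent work optimizes when to preempt \cite{Akar,Li}, also for correlated sensors \cite{Erbayat}, but still treats an interrupted transmission as lost.

Frequent updates of a physical process resemble each other. Differential encoding \cite{Bhambay} exploits this by sending the change from an earlier update. Closest to our problem is the multi-version coding of Ali and Cadambe \cite{Ali}, in which storage servers encode different versions of a word and a decoder recovers a recent one. Their random binning scheme pays for the differences between successive versions. On our link, that approach would require the entropy rate of the updates to be below capacity.

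This leads to the following question. \emph{Can a source that always preempts deliver exact updates in a timely way when even the differences between updates exceed the capacity?} To our knowledge, it has not been studied. We let each update flip every bit with probability $p\in[1/N,1/100]$, so that $\nu=\lambda Np$ bits flip per channel use on average. The entropy rate is at least $\nu\log(1/p)$. We show that the quantity to compare with the capacity $C$ is $\nu$ itself.

Our contributions, all for large $N$ and a short-term power constraint, are as follows. (1) For $\log^{-2}N\le\nu\le C/6$, we give a \emph{bracketing} scheme with average AoI $O(N/\nu)$. It recovers an update after the source has discarded it, using packets computed from earlier and later updates. It is strictly preemptive for $\lambda\le\log^{-9}N$, and retains $O(\log^8N)$ bits otherwise. (2) In the same range, we bound the AoI of all causal schemes from below. The optimum is $\Theta((N/\nu)2^{-C/\nu})$ whenever this quantity exceeds a large constant times $pN\log^8N$, and bracketing attains this order. (3) For fixed $\nu>C$ and small $p$, the AoI is exponential in $1/p$ unless the source retains a constant fraction of $N$ bits. For every fixed $\nu>0$ and small $p$, it is exponential if updates must be decoded before preemption.

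We use Slepian--Wolf binning \cite{SW} and a change of measure as in \cite{PPV}. Encoding frames separately and decoding each from its neighbors on both sides is familiar from distributed video coding \cite{Girod}. The new ingredient is a sampling pattern that closes in on one instant at a constant cost per flip.

\section{System Model}
\subsection{System Description}
Time is measured in channel uses, $\log$ has base 2, and $h$ is the binary entropy function. The channel is $Y_t=X_t+Z_t$, $t=1,2,\ldots$, with independent standard Gaussian $Z_t$. The signal-to-noise ratio $\gamma$ is fixed, and $C=\frac12\log(1+\gamma)$. Put $\ell=\lceil\log^8N\rceil$. The short-term power constraint is that any $T$ consecutive inputs have energy at most $\gamma(T+2\ell)$. The terminals share a clock and common randomness.

One $N$-bit update is generated at time zero, and the others at the points of a Poisson process of rate $\lambda$. Each is obtained from its predecessor by flipping the bits independently with probability $p$. Independent updates would correspond to $p=1/2$. We assume throughout that
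\begin{equation}\label{range}
1/N\le p\le 1/100,\qquad \nu:=\lambda Np\ge\log^{-2}N.
\end{equation}
Let $W(t)$ be the latest update at time $t$, and let $A(s,t)$ count the updates generated in $(s,t]$. A probability is \emph{negligible} if it decays faster than every power of $N$, uniformly in the parameters under consideration.

\subsection{Packet Management Schemes}
\subsubsection{Causal schemes}
The input $X_t$ may depend on all updates and generation times up to $t$.

\subsubsection{Schemes with memory $B$}
Besides the latest update, the source has only a state $M_t\in\{0,1\}^B$:
\begin{equation}\label{mem}
(X_t,M_t)=F_t\big(M_{t-1},W(t),A(t-1,t)\big).
\end{equation}
The NP scheme holds an old update and fits this description with $B=N+O(\log m)$.

\subsubsection{Strictly preemptive schemes}
In addition to (\ref{mem}), $M_t$ depends only on the generation times. No symbol is then computed from a preempted update. The PR and RT schemes are of this kind.

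Our construction uses no feedback. Our lower bounds hold even if the source may also use all past channel outputs.

\subsection{The Evolution of AoI}
At each integer time $t$, the destination outputs a word $\hat W_t$. For integer $s$, the update $W(s)$ is \emph{delivered} by time $t$ if $\hat W_{t'}=W(s)$ for some $t'\in[s,t]$. Wrong outputs are ignored, as erroneous packets are in \cite{Wang}. Let $r(t)$ be the generation time of the freshest delivered update, or zero if there is none. The average AoI is
\[
\Delta=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\{t-r(t)\}.
\]
Decoding is \emph{prompt} if only deliveries with $t'=s$ are counted. All successful receptions in PR and RT are of this kind. Our results involve the time scale
\begin{equation}\label{T0}
T_0=(N/\nu)\,2^{-C/\nu}.
\end{equation}

\section{Performance Analysis of Average AoI}
We first evaluate two conditional entropies. We then analyze the bracketing scheme and derive the lower bounds. Each derivation ends with the theorem it proves.

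\subsection{Entropy of a Bracketed Bit}
Let $q=-\frac12\ln(1-2p)$, so that $p\le q\le1.0102p$, and put
\[
\pi(x)=(1-e^{-2x})/2,\qquad f(x)=h(\pi(x)).
\]
Given the generation times, the $N$ bits are independent Markov chains. A bit differs between times $s$ and $t$ with probability $\pi(x)$, where $x=qA(s,t)$ is the \emph{drift} of the interval. Its entropy given one earlier value is $f(x)$. For $x\le1$, we have $x(1-x)\le\pi(x)\le x$ and $x\log(1/x)<1$. Hence
\begin{equation}\label{one}
f(x)\ge x\big(\log(1/x)-1\big),
\end{equation}
which also holds trivially for $x>1$.

Now suppose that the bit is known at an earlier and a later time, at drifts $x$ and $y$. We call these values its \emph{brackets}. By the chain rule, its entropy is
\[
G(x,y)=f(x)+f(y)-f(x+y).
\]
Since $f'(x)=e^{-2x}\log\coth x$ is decreasing, $G(x,y)\le\phi(x+y)$, where $\phi(z)=2f(z/2)-f(z)$. With $u=e^{-z}$ and $R=(1+u)/(1-u)$,
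\[
\phi'(z)=u(1-u)\log R+u^2\log\frac{(1+u)^2}{1+u^2}.
\]
The last logarithm is at most 1, and the tangent at $R=16$ gives $\log R\le2.56+0.091R$. Thus $\phi'(z)\le2.651u-1.469u^2<1.2$. In the other direction, a bit midway between unequal brackets is uniform. We obtain
\begin{equation}\label{two}
G(x,y)\le1.2(x+y),\qquad \phi(z)\ge\pi(z).
\end{equation}
The second bracket therefore removes the logarithm in (\ref{one}).

\subsection{Bracketing Scheme}
Assume that $\nu\le C/6$ and that $N$ is large.

\subsubsection{Short packets}
Divide time into slots of $\ell$ channel uses. The random coding exponent of the Gaussian channel is at least a constant times the squared gap to capacity \cite[Ch.~7]{Gallager}. Hence there is a code of length $\ell$ and codeword energy at most $\gamma\ell$ that carries $k=\lfloor C\ell-\log^5N\rfloor$ bits with negligible maximal error probability. The source uses it to send numbered packets in one of two modes.

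If $\lambda\le\log^{-9}N$, it uses the \emph{strict mode}. Every symbol is computed from the latest update. If an update is generated during a slot, the source stays silent for the rest of the slot. In the next slot it restarts the packet with the same number, now computed from the latest update.

Otherwise it uses the \emph{latched mode}. It computes the $k$ bits at the first channel use of the slot, stores them, and completes the packet. Both modes satisfy the power constraint.

Let $W^u$ be the update from which the completed packet $u$ is computed. Let $a_u$ be the number of generations leading from $W^{u-1}$ to $W^u$. The $a_u$ are i.i.d., and we denote their mean by $\bar a$. In the latched mode they are Poisson with mean $\beta=\lambda\ell$. In the strict mode, $\beta=O(1/\log N)$, and summing over the interrupted slots gives
\[
\E\{e^{\theta a_u}\}=\big(1+e^\beta-e^{\beta e^\theta}\big)^{-1},\qquad\bar a=\beta e^\beta .
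\]
In particular $\E\{e^{a_u}\}\le1+2\beta$ in that mode. In both modes,
\begin{equation}\label{mgf}
\ln\E\{e^{\theta a_u}\}\le\bar a(\theta+2\theta^2),\qquad0\le\theta\le1.
\end{equation}
Put $\mu=q\bar a$, $n=N\mu$ and $K=k/n$. Then $n=\nu\ell(1+\eta)$, where $0\le\eta\le0.011$ and $\eta=O(p+1/\log N)$. It follows that $n\ge\log^6N$ and $K\ge5.9$.

A \emph{hash} is a uniformly random function, drawn afresh from the common randomness for every slot and purpose. If a list of at most $2^b$ strings contains the true string and is independent of the hash, then a hash of $b+s$ bits identifies that string except with probability $2^{-s}$.

Each packet has a header of $O(\log^2N)$ bits. It contains $\min\{a_u,N^2\}$, the number $u$ modulo $J(2J+1)$ for the integer $J\le N$ chosen below, and a $\lceil\log^2N\rceil$-bit hash of the rest of the packet. A wrongly decoded packet passes this check with negligible probability, also in an interrupted slot. From each run of accepted packets with equal numbers, the destination keeps the last. Over polynomially many packets, it thus obtains every completed packet and every $a_u$, one packet later, except with negligible probability. The source has memory $O(\log N)$ in the strict mode and $O(\ell)$ in the latched mode.

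\subsubsection{Frame length}
Let
\[
J_1=\big\lceil\max\{3,\ \bar a^{-1}\log^6N,\ \mu^{-1}2^{9-K}\}\big\rceil .
\]
If $\mu J_1\le1/2$, set $J=J_1$ and send the coarse samples described next. Otherwise set $J=\lceil1/\mu\rceil$ and omit them. In both cases $J=O(\min\{1/\mu,J_1\})$.

We have $\ell/\mu\le N/\nu$, and both $\ell$ and $\ell\bar a^{-1}\log^6N$ are at most $pN\ell$. Moreover, $K\ge(1-\eta)C/\nu-o(1)$. If $C/\nu\le2\log(1/p)$, then $\eta C/\nu=O(1)$, so $(N/\nu)2^{-K}=O(T_0)$. If not, then $K\ge\log(1/p)$, so $(N/\nu)2^{-K}\le pN\ell$. Therefore
\begin{equation}\label{frame}
J\ell=O\big(\min\{N/\nu,\ T_0+pN\ell\}\big).
\end{equation}

\subsubsection{Coarse samples}
Split the bit positions into $J$ groups of size at most $\lceil N/J\rceil$. Put $\alpha=\log(1/(\mu J))$, so that $1\le\alpha\le\min\{K-9,\log N\}$. Packet $u$ carries a hash of $\lceil n(\alpha+3)\rceil$ bits of group $u\bmod J$ of $W^u$. At least $5.9n$ bits of the packet remain.

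By (\ref{mgf}) and $\bar aJ\ge\log^6N$, the drift over $J$ packets is at most $\mu J(1+\log^{-2}N)$, except with negligible probability. By the Chernoff bound, consecutive samples of a group then differ in at most $d=\lceil n(1+3\log^{-2}N)\rceil$ positions, with another negligible exception. A Hamming ball of radius $d$ in a group has at most $(2e/(\mu J))^d$ elements. The hash length exceeds the logarithm of this number by at least $n/2$.

To decode a sample, the destination seeks a sequence of $N$ strings that matches the last $N$ hashes of the group and has consecutive distances at most $d$. The expected number of such sequences that are wrong at every step is at most $2^{N-Nn/2}$. Any other sequence with a wrong end passes from a true sample to a wrong string within distance $d$. Such a passage matches its hash with total probability at most $N2^{-n/2}$. Thus, except with negligible probability, the destination knows each bit at every $J$th packet, and these samples are at drift at most $1.1\mu J$ from each other.

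\subsubsection{Bracketing samples}
Group the packets into frames of $2J+1$, numbered $-J,\ldots,J$ within a frame. The \emph{target} of the frame is $W^0$. Assign to bit $i\in\{1,\ldots,N\}$ the points
\begin{equation}\label{points}
x=4^{i/N}(-2)^j,\qquad j\in\mathbb Z,\quad1\le|x|<J+1.
\end{equation}
For each point $x$, bit $i$ is sampled in packet $[x]$, where $[x]$ denotes rounding toward zero. Packet 0 samples all $N$ bits. Every packet $u$ carries a hash of $\lceil5.8n+\log^2N\rceil$ bits of its samples of $W^u$. This hash and the header fit in $5.9n$ bits.

Let $\mathcal E$ be the event that, for every $1\le u\le J$, both $a_1+\cdots+a_u$ and $a_0+\cdots+a_{1-u}$ are at most $1.1\bar au$. Sample means of i.i.d.\ variables form a reverse martingale. By Doob's maximal inequality, each side violates this condition with probability at most $1/1.1$. The two sides are independent, so
\begin{equation}\label{luck}
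\Pr\{\mathcal E\}\ge1/121 .
\end{equation}
Condition on generation times that satisfy $\mathcal E$ and, if coarse samples are used, their drift bound.

The destination decodes the packets in decreasing order of $|u|$. We claim that a sample at $x$ has entropy at most $7.92\mu|x|$ given values decoded before it. There are three cases.
\begin{itemize}
\item If $4|x|<J+1$, use the samples of the same bit at $-2x$ and $4x$ as brackets. They are decoded earlier, and they enclose both packet $[x]$ and packet 0. On $\mathcal E$, the drift between them is at most $1.1\mu\cdot6|x|$. The claim follows from (\ref{two}).
\item If $4|x|\ge J+1$ and there are coarse samples, use two consecutive ones as brackets. The entropy is at most $1.32\mu J\le5.28\mu|x|$.
\item If $4|x|\ge J+1$ and there are no coarse samples, assign probability $1/2$ to each value. This costs $1\le\mu J\le4\mu|x|$ bits.
\end{itemize}
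The magnitudes of the points in packet $u\ne0$ form a geometric progression of ratio $4^{1/N}$ in an interval of length one. The step after $|x|$ is at least $|x|\ln4/N$. Apart from the largest, the magnitudes therefore sum to at most $N/\ln4$. Allowing one bit for the largest, the entropies in the packet sum to at most
\[
7.92\,\mu N/\ln4+1\le5.72n .
\]
In packet 0, bracket each bit by its point with $1\le|x|<2$ and by $-2x$. These are at most four packets apart, so the entropies sum to at most $1.2\cdot1.1\cdot4n=5.28n$.

For each packet, the product of the conditional probabilities of the samples is a distribution that the destination can compute. The self-information of the true string is a sum of independent terms, one for each sampled bit. Each term lies in $[0,2\log N]$, because every nonzero transition probability is at least $p\ge1/N$. By the Chernoff bound, the sum exceeds $5.8n$ with probability $e^{-\Omega(n/\log N)}$, which is negligible. At most $2^{5.8n}$ strings have self-information at most $5.8n$, so the hash identifies the true one.

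A union bound over the first wrongly decoded packet shows that, on $\mathcal E$, the target is recovered except with negligible probability. It is output by the end of the next frame. The destination can check $\mathcal E$ from the headers, so it also knows when to trust the output.

\subsubsection{Average AoI}
The events $\mathcal E$ of different frames are independent. After an initial period, $j$ given consecutive targets are therefore all lost with probability at most $(120/121)^j+j\epsilon_N$, where $\epsilon_N$ is negligible.

For large $j$, cut the frames into stretches of $3N$. The middle $N$ targets of a stretch use only packets of that stretch, and our estimates hold conditionally on everything before it. So the same probability is also at most $(\epsilon_N')^{\lfloor j/(3N)\rfloor}$, with $\epsilon_N'$ negligible. In addition, $\lambda\ell J\ge1$, so each frame independently contains a generation with probability at least $1/2$.

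Let $D$ be the number of frames from the generation of the freshest update delivered before a given frame to the end of that frame. The three preceding bounds show that each fixed moment of $D$ is $O(1)$ for all late frames. The duration of a frame is $\ell$ times a sum of $2J+1$ variables, which are constant or geometric with bounded mean. Its fourth moment is $O((J\ell)^4)$. The area under the AoI curve during a frame is at most the square of the total duration of these $D$ frames. By the Cauchy--Schwarz inequality, its mean is at most
\[
O\big((J\ell)^2\big)\sum_{j\ge0}\big(\E\{D^2\,\mathbf 1_{D>j}\}\big)^{1/2}=O\big((J\ell)^2\big).
\]
Every frame lasts at least $J\ell$, so $\Delta=O(J\ell)$. Substituting (\ref{frame}) gives our first result.

\begin{theorem}\label{ach}
Assume (\ref{range}) and $\nu\le C/6$. There is an absolute constant $c_0$ such that, for $N\ge N_0(\gamma)$, the bracketing scheme has
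\[
\Delta\le c_0\min\{N/\nu,\ T_0+pN\ell\}.
\]
It has memory $O(\log^8N)$. If $\lambda\le\log^{-9}N$, it is strictly preemptive and has memory $O(\log N)$.
\end{theorem}

\subsection{Arbitrary Causal Schemes}
\subsubsection{A list decoding bound}
Let $I$ be an interval of $T\ge\ell$ channel uses. Let $\omega$ consist of the common randomness, all generation times and updates, and the noise outside $I$. Let $S$ and $U$ be functions of $\omega$, with $U$ discrete. Let $\mathcal L$ be a list of at most $\Lambda$ values that is determined by $S$ and the outputs $Y_I$.

Compare the density of $Y_I$ given $\omega$ with that of independent $\mathcal N(0,1+\gamma)$ variables. The logarithm of their ratio is
\[
CT+\frac{\log e}{2(1+\gamma)}\sum_{t\in I}\big(X_t^2+2X_tZ_t-\gamma Z_t^2\big).
\]
The martingale $\sum X_tZ_t$ has a Gaussian tail because $\sum X_t^2\le3\gamma T$. The lower tail of $\sum Z_t^2$ is also sub-Gaussian. By the power constraint, the displayed quantity exceeds $CT+2\ell+z$ with probability at most $2e^{-c_\gamma z^2/T}$, for some $c_\gamma>0$ and all $z>0$.

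Under the comparison law, $Y_I$ is independent of $\omega$. The event that $U\in\mathcal L$ and $P(U|S)\le2^{-H}$ then has probability at most $\Lambda2^{-H}$. Changing the measure back gives
\begin{multline}\label{list}
\Pr\{U\in\mathcal L,\ P(U|S)\le2^{-H}\}\\
\le\Lambda2^{CT+2\ell+z-H}+2e^{-c_\gamma z^2/T}.
\end{multline}

\subsubsection{From AoI to missed updates}
Let $\nu\le C/6$. We show that $\Delta\ge T_0/1000-\ell$. The AoI is at least the time since the last generation, so $\Delta\ge1/\lambda$. We may thus assume that $T_0\ge1000\max\{\ell,1/\lambda\}$. Put $g=\lfloor\lambda T_0/50\rfloor$, so that $pg\le2^{-C/\nu}/50$.

For real $t$, let $V(t)=A(r(t),t)$ with $r(t)=r(\lfloor t\rfloor)$. Then
\[
V(t)\le2\lambda(t-r(t))+\sup_{u\ge0}\{A(t-u,t)-2\lambda u\}.
\]
The exponential of the expression in braces is a supermartingale in $u$. Hence the supremum exceeds $x$ with probability at most $e^{-x}$, and its mean is at most 1. The upper time average $\bar V$ of $\E\{V(t)\}$ therefore satisfies
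\begin{equation}\label{ver}
\bar V\le2\lambda(\Delta+1)+1.
\end{equation}
Let $V_j$ be the value of $V$ just before the $j$th generation. By the Poisson compensation formula, the mean of $\sum V_j$ over an interval is $\lambda\int\E\{V(t)\}\,dt$.

\subsubsection{Information in a window}
Take a window $I$ of $T=N^2$ channel uses. Let $j_0$ index the latest update at its start, and let $R$ count the updates generated in it. Except with negligible probability, $|R-\lambda T|\le\lambda T\log^{-5}N$. Suppose that this holds and that $\sum V_j\le gR$ in the window.

Among the updates generated and delivered in the window, let $j_i$ be the first index that is at least $j_{i-1}+g$. This defines $j_1<\cdots<j_w$. Put $g_i=j_i-j_{i-1}$ and $g_{w+1}=j_0+R-j_w$. Within the $i$th gap, $V_j\ge j-j_{i-1}-g$, so the gap contributes at least $(g_i-g)_+^2/2$ to $\sum V_j$. Since $g_i^2\le(g_i-g)_+^2+2gg_i$,
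\begin{equation}\label{gaps}
\sum_{i=1}^{w+1}g_i^2\le4gR .
\end{equation}
As $T_0=O(N)$, this gives $g_{w+1}=O(R/\sqrt N)$. Thus $R'=\sum_{i\le w}g_i\ge\lambda T(1-2\log^{-5}N)$.

Now fix the generation times and any tuple of indices with these properties. Let $U$ be the corresponding tuple of updates. Let $S$ consist of the generation times, the common randomness, the updates up to $j_0$, and the noise outside $I$. Then $-\log P(U|S)$ is a sum of independent terms in $[0,\log N]$. By (\ref{one}), Jensen's inequality and (\ref{gaps}), its mean is
\begin{align*}
N\sum_{i\le w}f(qg_i)&\ge Np\sum_{i\le w}g_i\Big(\log\frac1{pg_i}-1\Big)\\
&\ge NpR'\Big(\log\frac{R'}{4pgR}-1\Big)\\
&\ge T(C+2.5\nu).
\end{align*}
It falls below $H=T(C+2\nu)$ with probability $e^{-\Omega(T/\log^5N)}$.

We have $w=O(T/\ell)$. Hence the number of index tuples and the number of $w$-tuples of outputs $\hat W_t$, $t\in I$, are both $2^{O(T/\log^7N)}$. Apply (\ref{list}) with these output tuples as the list and with $z=\nu T$, and sum over the index tuples. The total probability is negligible.

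So $\sum V_j>gR$ in each window, except with negligible probability, and $\bar V\ge(1-o(1))g$. Together with (\ref{ver}), this proves the following.

\begin{theorem}\label{low}
Assume (\ref{range}) and $\nu\le C/6$. For $N\ge N_0(\gamma)$, every causal scheme, even with unlimited memory and feedback, has
\[
\Delta\ge T_0/1000-\ell .
\]
Consequently, if $T_0\ge2000pN\ell$, the minimum average AoI is $\Theta(T_0)$, and the bracketing scheme is optimal within an absolute constant factor.
\end{theorem}

\subsection{The Limit of Preemption}
We now fix $\nu$ and define
\begin{equation}\label{bnu}
b(\nu)=\max_{x\ge0}\{\phi(x)-xC/\nu\}.
\end{equation}
By (\ref{two}), $b(\nu)>0$ for $\nu>C$. Since $\phi(x)\to1$ as $x\to\infty$, we also have $b(\nu)\to1$ as $\nu\to\infty$.

Consider a scheme with memory $B\le bN$, where $b<b(\nu)$. Choose $x,\delta>0$ with $\phi(x)>b+xC/\nu+5\delta$, and put $\tau=\lceil xN/(2\nu)\rceil$. Choose $\zeta\in(0,x/4)$ such that $G\ge\phi(x)-\delta$ when both arguments are within $\zeta$ of $x/2$. Call an integer $s\ge\tau$ \emph{regular} if the drifts of $(s-\tau,s]$ and $(s,s+\tau]$ both lie in this range.

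Take $I=(s-\tau,s+\tau]$ and $U=W(s)$. Let $S$ consist of the common randomness, the generation times, the noise outside $I$, and $W(t)$ for all $t\le s-\tau$ and $t\ge s+\tau$. Given generation times for which $s$ is regular, $-\log P(U|S)$ is a sum of $N$ independent bounded terms, each with mean at least $\phi(x)-\delta$. It exceeds $H=N(\phi(x)-2\delta)$ except with probability $e^{-\Omega(N)}$.

The channel outputs before $I$ are determined by $S$. By (\ref{mem}), those after $I$ are determined by $S$, $Y_I$ and the $B$ bits of $M_{s+\tau}$. Hence $\hat W_s,\ldots,\hat W_{s+L}$ all belong to a list of size $2^B(L+1)$ that depends only on $(S,Y_I)$. If $L+1\le2^{\delta N}$, then (\ref{list}) with $z=\delta N$ gives
\begin{equation}\label{miss}
\Pr\{s\text{ regular},\ W(s)\text{ delivered by }s+L\}\le e^{-c_1N}
\end{equation}
for some $c_1>0$ and large $N$.

Take $L=\lfloor Ne^{c_2/p}\rfloor$, where $c_2>0$ is small, and let $t>L+\tau$. Since $1/p\le N$, the bound (\ref{miss}) applies, and its sum over $s\in[t-L,t]$ is at most $1/4$.

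It remains to check regularity. For small $p$ and large $N$, the mean drift $q\lambda\tau$ is within $\zeta/2$ of $x/2$. Cover $[t-L-\tau,t+\tau]$ by cells of length $\tau/\kappa$, where $\kappa$ is a large constant. If the number of generations in each cell is within a factor $1\pm1/\kappa$ of its mean, then every $s\in[t-L,t]$ is regular. There are $O(e^{c_2/p})$ cells. Since $\lambda\tau\ge x/(2p)$, each fails with probability at most $2e^{-x/(6\kappa^3p)}$. For small $c_2$ and $p$, the total is at most $1/4$. Therefore $\Pr\{t-r(t)\le L\}\le1/2$, and $\Delta\ge L/2$.

For prompt decoding, one side suffices. By (\ref{one}), for every $\nu>0$ there are $x,\delta>0$ with $f(x)>xC/\nu+5\delta$. Take $\tau=\lceil xN/\nu\rceil$ and $I=(s-\tau,s]$, and omit the updates after $s-\tau$ from $S$. Call $s$ regular if the drift of $I$ is close enough to $x$. Repeat the argument with $f$ in place of $\phi$ and with the list $\{\hat W_s\}$. This list is determined by $(S,Y_I)$ whatever the memory. We have proved our last result.

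\begin{theorem}\label{exp}
Fix $\gamma$ and $\nu>0$, and consider either of the following cases:
\begin{enumerate}
\item[(a)] the scheme has memory at most $bN$ for a fixed $b$ with $0\le b<b(\nu)$, which includes memory $o(N)$ when $\nu>C$;
\item[(b)] the scheme is causal and decoding is prompt.
\end{enumerate}
There are $c,p_0,N_0>0$, depending only on the fixed parameters, such that
\[
\Delta\ge Ne^{c/p}
\]
for all $N\ge N_0$ and $1/N\le p\le p_0$, even with feedback.
\end{theorem}

\section{Numerical Examples}
We illustrate the theorems by evaluating their expressions. They are asymptotic and their constants are large, so they do not predict the performance for the 150-bit updates simulated in \cite{Wang}.

First let $p=N^{-1/2}$, so that about $\sqrt N$ bits change in each update, and fix $\nu\le C/6$. The entropy rate is at least $\frac\nu2\log N$, which grows without bound. Any scheme with prompt decoding has average AoI $e^{\Omega(\sqrt N)}$. The bracketing scheme is strictly preemptive here and has average AoI $\Theta(N)$, an order that no causal scheme improves.

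For fixed $\nu>C$, every scheme with memory $o(N)$ also has average AoI $e^{\Omega(\sqrt N)}$. The order of this exponent is attained by PR with a binary antipodal code of length $m=O(N)$, since $\lambda m=O(1/p)$ in (\ref{old}).

Next let $p=1/N$ and $\lambda=\nu=\kappa C/\log N$, with $\kappa>1$ fixed. By Theorems \ref{ach} and \ref{low}, the minimum average AoI is $\Theta(N^{1-1/\kappa}\log N)$. The latched mode attains this order.

Finally, evaluating (\ref{bnu}) at $x=0.3$, $0.8$, $1.3$ and $1.7$ gives the following bounds.
\begin{center}
\begin{tabular}{c|cccc}
$\nu/C$ & 1 & 2 & 5 & 10\\ \hline
lower bound on $b(\nu)$ & 0.04 & 0.32 & 0.63 & 0.78
\end{tabular}
\end{center}
As the process becomes faster, avoiding an exponential AoI requires almost a whole update of extra memory. This is what the NP scheme uses.

\section{Conclusions}
We studied preemptive status updating over a Gaussian channel when consecutive updates differ by rare independent bit flips. For large $N$ and a fixed flip rate $\nu\le C/6$, the exponential AoI of PR and RT is avoidable. Decoding an update after it has been preempted gives an AoI of optimal order, even when the stream of differences cannot be transmitted. For $\nu>C$ and small $p$, no source with sublinear extra memory avoids an exponential AoI. These results locate the critical flip rate within a factor of six. We have not determined its exact value, nor whether the $O(\log^8N)$ latched bits can be removed when $\lambda>\log^{-9}N$.

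\end{document}
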